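\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\Nt}{\widetilde{\mathbb{N}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{The Generic Cointegrating Rank of\\ Excursion Component Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caponera, Marinucci and Vidotto showed that excursion areas and boundary lengths of long memory sphere-cross-time Gaussian fields can be fractionally cointegrated, however many multipoles carry the memory. We show that this does not extend to the number of connected components. We consider $C^3$ fields with power-law time correlations and non-zero monopole, dipole and quadrupole, and we exclude a bounded countable set of values of the dipole variance. When the second chaos dominates and $r$ multipoles share the longest memory, the counts at almost every $p$-tuple of thresholds have cointegrating rank exactly $\max(p-r,0)$. This is the least possible rank for square integrable, rotation invariant functionals. If infinitely many multipoles have memory parameter above $1/4$, then for almost all thresholds no non-trivial combination of the counts has short memory. For band-limited fields, the rank formula holds at all sufficiently high distinct thresholds.

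\begin{itemize}
\item Keywords and Phrases: Sphere-cross-time Random Fields, Betti Numbers, Long Memory, Fractional Cointegration, Large Deviations

\item AMS Classification: 60G60; 60D05, 60F10, 62M10
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Sphere-cross-time random fields and component counts}

Let $\{Z(x,t),\ (x,t)\in\Sp\times\mathbb{Z}\}$ be a centered Gaussian field, isotropic in space and stationary in time. In a basis of real spherical harmonics,
\begin{equation*}
Z(x,t)=\sum_{\ell=0}^\infty\sum_{m=-\ell}^{\ell}a_{\ell m}(t)Y_{\ell m}(x),\qquad
\E[a_{\ell m}(0)a_{\ell m}(\tau)]=C_\ell\,\rho_\ell(\tau),
\end{equation*}
where the processes $a_{\ell m}$ are independent and $\rho_\ell(0)=1$. We put $\lambda_\ell=\ell(\ell+1)$ and $\Nt=\{\ell:C_\ell>0\}$. The $\ell$-th multipole has variance $v_\ell=(2\ell+1)C_\ell/4\pi$, so that
\begin{equation*}
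\E[Z(x,t)Z(y,t)]=\Gamma(\langle x,y\rangle),\qquad \Gamma=\sum_\ell v_\ell P_\ell ,
\end{equation*}
with $P_\ell$ the Legendre polynomials. We call $(v_\ell)$ the spectrum, and we do not normalize its sum. Two conditions are in force throughout.

\begin{itemize}
\item \textbf{Condition A.} (\emph{Regularity}) The field $Z(\cdot,0)$ is almost surely $C^3$, and $v_0,v_1,v_2>0$.

\item \textbf{Condition B.} (\emph{Memory}) There are real numbers $d_\ell$, $\ell\in\Nt$, with $d:=\sup_\ell d_\ell<\frac12$, such that each $\tau^{1-2d_\ell}\rho_\ell(\tau)$ has a positive limit as $\tau\to\infty$. Moreover $0\le\rho_\ell(\tau)\le c\,\tau^{2d_\ell-1}$ for $\tau\ge\tau_0$, where $c$ and $\tau_0\geq1$ do not depend on $\ell$.
\end{itemize}

Let $0<\delta<\frac12$. A stationary scalar process $X$ is $I(\delta)$ if $\tau^{1-2\delta}\Cov(X(0),X(\tau))$ has a finite positive limit. It has \emph{memory at least} $\delta$ if the lower limit is positive, and \emph{short memory} if its autocovariances are summable. A vector of $I(\delta)$ processes is \emph{fractionally cointegrated} if some non-trivial linear combination has autocovariances $o(\tau^{2\delta-1})$. The number of independent such combinations is the \emph{cointegrating rank}; see \cite{Robinson1994,RobinsonYajima}.

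Caponera, Marinucci and Vidotto \cite{CMV} found such relations in the geometry of the excursion sets $\{Z(\cdot,t)>u\}$. When the first or the second Wiener chaos dominates, the areas at $p$ thresholds have cointegrating rank $p-1$. With enough thresholds, the number depending only on $d$, some combination has short memory. They give similar rank statements for boundary lengths. These results rest on the chaos expansions of \cite{AAP2021,AHL2024}, and are related to the reduction principle of \cite{DehlingTaqqu}; see also \cite{DRZ}. The number of common trends stays bounded even when infinitely many multipoles have long memory.

Our aim is to decide whether this is a general feature of excursion sets. We test it on the most basic non-local functional,
\begin{equation*}
N(u;t)=\#\{\text{connected components of }\{x:Z(x,t)>u\}\},\qquad b(u)=\E[N(u;t)].
\end{equation*}
The answer is negative. Suppose that $v_1$ lies outside a bounded countable set, determined by the other variances. Then, for almost all thresholds, every multipole with $d_\ell>\frac14$ contributes a separate trend, and cancelling it costs one more threshold (Theorem \ref{thm:rank}). No invariant functional can cost more at the level of the first two chaoses. If there are infinitely many such multipoles, short memory is out of reach (Corollary \ref{cor}), even with the help of areas, lengths and Euler characteristics (Proposition \ref{prop:local}). For band-limited fields there are no exceptions among high distinct thresholds (Theorem \ref{thm:high}).

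The difficulty is that no formula for $b(u)$ is known, and the chaos coefficients of $N(u;t)$ cannot be computed as they are for areas. Simulations show that the shape of the mean Betti curves depends on the spectrum \cite{Park,Pranav}. The rigorous work on fluctuations of component counts that we know concerns growing Euclidean domains, as in \cite{BMMcov,McAuley}, or a single eigenspace, where Marinucci and Stecconi \cite{MS} express the second chaos through the mean. We know of no earlier bound limiting the cointegration of component counts.

We prove that the first and second chaos coefficients are linearly independent functions of $u$. From Beliaev, McAuley and Muirhead \cite{BMM1,BMM2} we take the idea of counting components through saddle points classified by their connections, and of using monotonicity for the field conditioned to have a saddle. We combine it with a large deviation analysis of holes in high excursion sets, a subject studied by Adler and Samorodnitsky \cite{AS}.

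\medskip
\noindent\textbf{Notation}. The letter $c$ denotes positive constants whose value is unimportant, $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, and $x_+=\max(x,0)$. We write $Z$ for $Z(\cdot,0)$, viewed as a random element of $C^3(\Sp)$. A functional is \emph{invariant} if rotations of its argument leave it unchanged.

\subsection{Memory of the field \emph{vs} memory of invariant functionals}

Let $M(f)$ be the number of critical points of $f$. By \cite[Theorem 1.6]{GS}, $\E[M^2]<\infty$ for a $C^3$ Gaussian field on a compact manifold whose $2$-jet at each point is non-degenerate. This applies to $Z$, because spherical polynomials of degree at most two realize every $2$-jet. Each component contains a local maximum, so $N(u;0)\le M(Z)$ is square integrable.

Adding a constant to $Z$ and changing finitely many of the positive $v_\ell$ multiplies the law of $Z$ by a finite-dimensional Gaussian likelihood ratio. Near the initial parameters, this ratio is an analytic function with values in $L^4$. Hence $b(u)$ is jointly real analytic in $u\in\R$ and in any finitely many of the positive $v_\ell$.

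Write $\partial_\ell=\partial/\partial v_\ell$ and $\zeta_{\ell m}=a_{\ell m}(0)/\sqrt{C_\ell}$. Whenever $F(Z)\in L^2$, differentiating the ratio gives
\begin{align*}
\beta&:=\E[F(Z)\zeta_{00}]=\sqrt{v_0}\,\frac{d}{dy}\E[F(Z+y)]\Big|_{y=0},\\
\beta_\ell&:=\E\Big[F(Z)\sum_m(\zeta_{\ell m}^2-1)\Big]=2v_\ell\,\partial_\ell\E[F(Z)],\qquad \ell\in\Nt .
\end{align*}
For the count at level $u$, these are $\beta=-\sqrt{v_0}\,b'(u)$ and $\beta_\ell=2v_\ell\,\partial_\ell b(u)$. The use of these identities together with Schur's lemma, as in the next proof, is the argument of \cite{MS}.

\begin{lemma}\label{lem:cov}
Let $F$ be invariant with $F(Z)\in L^2$, and let $X(t)=F(Z(\cdot,t))$. For $\tau\ge\tau_0$,
\begin{equation}\label{eq:cov}
\Cov(X(0),X(\tau))=\beta^2\rho_0(\tau)+\sum_{\ell\in\Nt}\frac{\beta_\ell^2}{2(2\ell+1)}\rho_\ell(\tau)^2+R(\tau),
\end{equation}
where the coefficients are summable and $0\le R(\tau)\le c\,\tau^{3(2d-1)}$.
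\end{lemma}

\begin{proof}
Expand $F(Z)$ in normalized products of Hermite polynomials of the $\zeta_{\ell m}$, with coefficients $c_{\mathbf n}$. The covariance equals $\sum_{\mathbf n\ne0}c_{\mathbf n}^2\prod_{\ell,m}\rho_\ell(\tau)^{n_{\ell m}}$. The terms of degree at least three are non-negative, and their sum is at most $\Var(X(0))\sup_\ell\rho_\ell(\tau)^3$.

Each chaotic projection of $F$ is invariant, and the spaces of harmonics are irreducible and pairwise inequivalent. By Schur's lemma the first projection is $\beta\zeta_{00}$, and the second is $\sum_\ell\frac{\beta_\ell}{2(2\ell+1)}\sum_m(\zeta_{\ell m}^2-1)$.
\end{proof}

Thus the first two chaoses contain one trend with memory parameter $d_0$, and one with parameter $2d_\ell-\frac12$ for each multipole. For $0<\delta<\frac12$, we count those with parameter at least $\delta$:
\begin{equation*}
\mathcal I_\delta=\{\ell\in\Nt:2d_\ell-\tfrac12\ge\delta\},\qquad
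r(\delta)=|\mathcal I_\delta|+\mathbf 1_{\{d_0\ge\delta\}}\in\{0,1,\dots,\infty\}.
\end{equation*}
We call $\beta_\ell$ for $\ell\in\mathcal I_\delta$, together with $\beta$ if $d_0\ge\delta$, the \emph{$\delta$-coefficients} of $F$. Formula \eqref{eq:cov} has two consequences.
\begin{itemize}
\item[(M1)] If some $\delta$-coefficient is non-zero, then $X$ has memory at least $\delta$, since all terms are non-negative.
\item[(M2)] If all $\delta$-coefficients vanish and $\delta>3d-1$, then $\Cov(X(0),X(\tau))=o(\tau^{2\delta-1})$, by dominated convergence.
\end{itemize}
In particular, for $\delta>3d-1$, any $p$ square integrable invariant functionals have at least $(p-r(\delta))_+$ independent combinations with autocovariances $o(\tau^{2\delta-1})$. We shall see that component counts generically have no more.

\section{Main Results}

\subsection{The cointegrating rank of component counts}

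The results rest on the following theorem, which is proved in Sections \ref{sec:saddle}--\ref{sec:proof}.

\begin{theorem}\label{thm:indep}
Fix $(v_\ell)_{\ell\neq1}$ as in Condition A, and let
\begin{equation*}
v^*=\frac12\sum_{\ell\ge2}\lambda_\ell(\lambda_\ell-3)v_\ell<\infty .
\end{equation*}
There is a countable, possibly empty, set $\mathcal V\subset(0,v^*]$ such that for every positive $v_1\notin\mathcal V$ the family
\begin{equation*}
\mathcal F=(b';\ \partial_\ell b,\ \ell\in\Nt)
\end{equation*}
of functions of $u$ is linearly independent.
\end{theorem}

\begin{itemize}
\item \textbf{Condition C.} (\emph{Non-exceptional dipole}) $v_1\notin\mathcal V$. This holds in particular if $v_1>v^*$.
\end{itemize}

We say that $(u_1,\dots,u_p)$ is \emph{generic} if every square minor of the matrix $(g(u_i))_{g\in\mathcal F,\,i\le p}$ is non-zero. This notion depends only on the spectrum. Let
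\begin{gather*}
\mathbf N(t)=(N(u_1;t),\dots,N(u_p;t))',\\
\mathcal C_\delta=\{\gamma\in\R^p:\Cov(\gamma'\mathbf N(0),\gamma'\mathbf N(\tau))=o(\tau^{2\delta-1})\}.
\end{gather*}
By \eqref{eq:cov} the covariance is a non-negative quadratic form in $\gamma$ for large $\tau$, so $\mathcal C_\delta$ is a linear space.

\begin{theorem}\label{thm:rank}
Assume Conditions A, B and C, and let $p\geq1$. Lebesgue almost every $(u_1,\dots,u_p)$ is generic. For generic thresholds and every $0<\delta<\frac12$,
\begin{equation*}
\dim\mathcal C_\delta\le(p-r(\delta))_+ ,\qquad\text{with equality if }\delta>3d-1 .
\end{equation*}
If moreover $p\le r(\delta)$, then $\gamma'\mathbf N$ has memory at least $\delta$ for every $\gamma\ne0$.
\end{theorem}

\begin{proof}
If $g_1,\dots,g_k$ are linearly independent analytic functions, then $\det(g_j(u_i))$ is a non-zero analytic function on $\R^k$, and its zero set is null. There are countably many minors, so the first claim follows from Theorem \ref{thm:indep}.

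Up to non-zero factors, the $\delta$-coefficients of $\gamma'\mathbf N$ are the numbers $\sum_i\gamma_ig(u_i)$, where $g$ runs through $r(\delta)$ members of $\mathcal F$. For generic thresholds, they all vanish exactly on a subspace of dimension $(p-r(\delta))_+$. Now apply (M1) and (M2).
\end{proof}

\begin{corollary}\label{cor}
Assume Conditions A, B and C, and let the thresholds be generic.
\begin{itemize}
\item[(i)] Suppose that $d>\frac14$, that $d_0<2d-\frac12$, and that $\mathcal I^*=\{\ell\in\Nt:d_\ell=d\}$ is not empty. Then each $N(u_i;\cdot)$ is $I(2d-\frac12)$, and the cointegrating rank is $(p-|\mathcal I^*|)_+$. If $\mathcal I^*$ is infinite, the counts are not cointegrated for any $p$.
\item[(ii)] If $d_\ell>\frac14$ for infinitely many $\ell\in\Nt$, then $\gamma'\mathbf N$ does not have short memory for any $\gamma\ne0$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i) take $\delta=2d-\frac12$, which exceeds $3d-1$. Then $r(\delta)=|\mathcal I^*|$, and \eqref{eq:cov} multiplied by $\tau^{1-2\delta}$ has a limit by dominated convergence. For a single count the limit is positive, because the $1\times1$ minors are non-zero. For (ii) take $\delta>0$ so small that $r(\delta)\ge p$.
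\end{proof}

One may try to restore cointegration by adding local functionals. Say that a square integrable invariant functional has \emph{order} $k$ if its mean is unaffected by changes of finitely many positive $v_\ell$ that preserve $\sum_\ell v_\ell\lambda_\ell^j$ for $j=0,\dots,k$. Such functionals form a linear space. By the Gaussian kinematic formula \cite{AdlerTaylor}, excursion areas, boundary lengths and Euler characteristics at arbitrary thresholds have order $1$. By the Kac--Rice formula, critical point counts have order $2$.

Let $\mathcal P$ be the linear span of $\{P_\ell:\ell\in\Nt\}$. For $P=\sum\alpha_\ell P_\ell\in\mathcal P$, write $\partial_P=\sum\alpha_\ell\partial_\ell$.

\begin{proposition}\label{prop:local}
Assume Conditions A, B and C, let $0<\delta<\frac12$, and let $p\le|\mathcal I_\delta|-k-1$. For almost every $(u_1,\dots,u_p)$, the process $\gamma'\mathbf N(t)+F(Z(\cdot,t))$ has memory at least $\delta$ for every $\gamma\ne0$ and every $F$ of order $k$.
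\end{proposition}

\begin{proof}
Choose independent polynomials $P^{(1)},\dots,P^{(p)}$ in the span of $\{P_\ell:\ell\in\mathcal I_\delta\}$ whose coefficients satisfy $\sum\alpha_\ell\lambda_\ell^j=0$ for $j\le k$. The corresponding derivatives of $\E[F(Z)]$ vanish. By Theorem \ref{thm:indep}, the matrix $(\partial_{P^{(j)}}b(u_i))$ is invertible for almost all thresholds. Hence, for $\gamma\neq0$, some $\beta_\ell$ with $\ell\in\mathcal I_\delta$ is non-zero, and (M1) applies.
\end{proof}

\subsection{A saddle point formula for the second chaos}\label{sec:saddle}

Multiplying the spectrum by a constant only rescales the threshold. In Sections \ref{sec:saddle}--\ref{sec:proof} we therefore evaluate all derivatives at a spectrum with $\Gamma(1)=1$. We write $\sigma_1^2=\Gamma'(1)$.

It is convenient to count the components of $\{f<u\}$. Their number $n(f,u)$ satisfies $\E[n(Z,u)]=b(-u)$, by symmetry. Near a non-degenerate saddle $x$, the set $\{f<f(x)\}$ consists of two opposite sectors. We call the saddle \emph{splitting} if they lie in different components of $\{f<f(x)\}$. Set $\iota(f,x)=1$ at non-degenerate minima, $\iota(f,x)=-1$ at splitting saddles, and $\iota(f,x)=0$ otherwise. If $f$ is a Morse function with distinct critical values, Morse theory gives
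\begin{equation}\label{eq:morse}
n(f,u)=\sum_{x:\,\nabla f(x)=0}\iota(f,x)\,\mathbf 1_{\{f(x)<u\}} .
\end{equation}

Fix a point $o\in\Sp$. Let $\mathcal M$ and $\mathcal S$ be the sets of $f$ with $\iota(f,o)=1$ and $\iota(f,o)=-1$, respectively. Both are Borel sets: among functions with a non-degenerate saddle at $o$, not splitting is an open condition. Conditioned on $Z(o)=u$ and $\nabla Z(o)=0$, the field has the law of
\begin{equation*}
Z^u=u\,\Gamma(\langle o,\cdot\rangle)+\widetilde Z,
\end{equation*}
where $\widetilde Z$ is the residual of the regression of $Z$ on $(Z(o),\nabla Z(o))$. With $D(f)=|\det\nabla^2f(o)|$, define the measure
\begin{equation*}
\mu_u(\mathcal B)=\frac{2\phi(u)}{\sigma_1^2}\,\E\big[D(Z^u)\mathbf 1_{\mathcal B}(Z^u)\big].
\end{equation*}

We need the Kac--Rice formula for weights that are merely Borel. The dipole provides a short proof.

\begin{lemma}\label{lem:KR}
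Almost surely, $Z$ is a Morse function with distinct critical values. If $w(f,x)\ge0$ is Borel and invariant under simultaneous rotations of $f$ and $x$, then
\begin{equation*}
\E\sum_{x:\,\nabla Z(x)=0}w(Z,x)=\int_\R\int w(f,o)\,\mu_u(df)\,du .
\end{equation*}
\end{lemma}

\begin{proof}
Write $Z=Y+\langle\omega,\cdot\rangle$, where $\omega$ is independent of $Y$ and has the $N(0,v_1I_3)$ density $\varphi$. Condition on $Y$. A point $x$ is critical exactly when $\omega=\Theta(x,y):=yx-\nabla Y(x)$ for some $y\in\R$, which is then unique. The Jacobian of $\Theta:\Sp\times\R\to\R^3$ is
\begin{equation*}
|\det(\nabla^2Y(x)-yI)|=|\det\nabla^2Z(x)|.
\end{equation*}
By Sard's theorem, $Z$ is Morse for almost every $\omega$. Near such an $\omega$ the critical points $x_i(\omega)$ are $C^1$ functions, and the $i$-th critical value has gradient $x_i(\omega)$ in $\omega$. These gradients are distinct, so two critical values agree only on a null set.

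By the area formula, the expectation in the statement equals
\begin{equation*}
\int_{\Sp}\E\int_\R\varphi(\Theta(x,y))\,|\det\nabla^2f(x)|\,w(f,x)\Big|_{f=Y+\langle\Theta(x,y),\cdot\rangle}\,dy\,dx .
\end{equation*}
Fix $x$, and consider the measure on $f$ defined by $\E\int\varphi(\Theta(x,y))\,dy$. Replacing $\Theta$ by $\Theta+e$, for tangent vectors $e$ at $x$, gives a disintegration of the law of $Z$ according to $\nabla Z(x)=e$. It is weakly continuous in $e$, so it agrees for every $e$ with the one given by Gaussian regression. The density of $\nabla Z(x)$ at zero is $1/(2\pi\sigma_1^2)$, and $Z(x)$ is independent of $\nabla Z(x)$. Isotropy now gives the formula.
\end{proof}

From \eqref{eq:morse} and Lemma \ref{lem:KR} we obtain
\begin{equation}\label{eq:bprime}
b'(-u)=\mu_u(\mathcal S)-\mu_u(\mathcal M)\qquad\text{for almost every }u.
\end{equation}

Let $H$ be the Cameron--Martin space of $Z$, with norm $\|\cdot\|$, set to $+\infty$ outside $H$. Given $P=\sum\alpha_\ell P_\ell\in\mathcal P$, define
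\begin{equation*}
h=P(\langle o,\cdot\rangle),\qquad Qf=\sum_\ell\frac{\alpha_\ell}{v_\ell}f_\ell,\qquad \xi(f)=Qf(o),
\end{equation*}
where $f_\ell$ is the $\ell$-th multipole of $f$. Then $\Cov(Z(\cdot),\xi(Z))=h$. Hence $h\in H$, $\Var\xi(Z)=\|h\|^2$, and $\xi(f)=\langle f,h\rangle_H$ for $f\in H$.

Suppose now that
\begin{equation}\label{eq:P}
P(1)=P'(1)=0,\qquad \|h\|=1 .
\end{equation}
Then $h$ vanishes to fourth order at $o$, so $\xi(Z)$ is independent of the $2$-jet of $Z$ at $o$. Consequently
\begin{equation}\label{eq:split}
Z^u=Y^u+\xi(Z^u)\,h,\qquad D(Z^u)=D(Y^u),
\end{equation}
where $\xi(Z^u)$ is standard Gaussian and independent of $Y^u$.

\begin{proposition}\label{prop:formula}
Under \eqref{eq:P}, for almost every $u$,
\begin{equation*}
\partial_Pb(-u)=\frac12\int_{\mathcal S}\xi\,d\mu_u .
\end{equation*}
\end{proposition}

\begin{proof}
Take $\psi\in C_c(\R)$ and let $J(f)=\int\psi(u)\,n(f,u)\,du$. The field $Z+\eta QZ$ has spectrum $v_\ell(1+\eta\alpha_\ell/v_\ell)^2$. Therefore
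\begin{equation}\label{eq:d1}
\frac d{d\eta}\E[J(Z+\eta QZ)]\Big|_{\eta=0}=2\int\psi(u)\,\partial_Pb(-u)\,du .
\end{equation}
For small $\eta$ the critical points move smoothly, and the critical value at $x$ has derivative $QZ(x)$ at $\eta=0$. The numbers $\iota$ do not change: they are the jumps of $n$ between regular values, and $n(\cdot,u)$ is locally constant where $u$ is a regular value. So by \eqref{eq:morse}, almost surely,
\begin{equation}\label{eq:d2}
\frac d{d\eta}J(Z+\eta QZ)\Big|_{\eta=0}=-\sum_{x:\,\nabla Z(x)=0}\iota(Z,x)\,\psi(Z(x))\,QZ(x).
\end{equation}

We check that the derivative and the expectation commute. Let $f,\bar f$ be Morse functions with distinct critical values, and let $\varepsilon=\|f-\bar f\|_\infty$. Let $k(u)$ be the number of critical values of $f$ in $[u-\varepsilon,u+\varepsilon]$. We have
\begin{equation*}
\{f<u-\varepsilon\}\subset\{\bar f<u\}\subset\{f<u+\varepsilon\}.
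\end{equation*}
Each component of the last set contains either a component of the middle set or a minimum counted by $k(u)$. Hence
\begin{equation*}
n(f,u)\le n(f,u+\varepsilon)+k(u)\le n(\bar f,u)+2k(u).
\end{equation*}
Exchanging the roles of $f$ and $\bar f$ and integrating gives
\begin{equation*}
|J(f)-J(\bar f)|\le4\varepsilon\|\psi\|_\infty\big(M(f)+M(\bar f)\big).
\end{equation*}
The difference quotients are thus bounded by $c\|QZ\|_\infty(M(Z)+M(Z+\eta QZ))$. Since $M(Z)\in L^2$ and the likelihood ratios are bounded in $L^4$, the variables $M(Z+\eta QZ)$ are bounded in $L^{3/2}$ for small $\eta$. As $\|QZ\|_\infty$ has all moments, the quotients are uniformly integrable.

Combining \eqref{eq:d1}, \eqref{eq:d2} and Lemma \ref{lem:KR}, we find for almost every $u$
\begin{equation*}
2\,\partial_Pb(-u)=\int_{\mathcal S}\xi\,d\mu_u-\int_{\mathcal M}\xi\,d\mu_u .
\end{equation*}
The last integral is zero by \eqref{eq:split}, because membership in $\mathcal M$ depends only on the $2$-jet at $o$.
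\end{proof}

\subsection{Holes in high excursion sets}\label{sec:holes}

A splitting saddle at a high level closes a hole in the excursion set. We show that, when $v_1>v^*$, the most likely holes are very small. The sign of the integral in Proposition \ref{prop:formula} is then decided by the sign of $P$ just to the left of $1$.

Assume $v_1>v^*$ in this section, and set
\begin{equation*}
\kappa=\frac{\sum v_\ell\lambda_\ell}{\sum v_\ell\lambda_\ell^2},\qquad \theta=1-2\kappa,\qquad Wf=f+\kappa\Delta f .
\end{equation*}
The assumption is equivalent to $\kappa>\frac13$, while $v_2>0$ gives $\kappa<\frac12$. Thus $\theta>0$, and $\kappa\lambda_\ell-1>1$ for $\ell\ge2$. Let
\begin{equation}\label{eq:V}
V=\Var(WZ(x))=v_0+\theta^2v_1+\sum_{\ell\ge2}(\kappa\lambda_\ell-1)^2v_\ell=1-\kappa\sum_\ell v_\ell\lambda_\ell<1,
\end{equation}
and define
\begin{equation*}
G=\frac1V\sum_\ell v_\ell(1-\kappa\lambda_\ell)P_\ell,\qquad g_z=G(\langle z,\cdot\rangle)=\frac1V\Cov(Z(\cdot),WZ(z)).
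\end{equation*}
Then $\|g_z\|^2=1/V$. Condition A gives $\sum v_\ell\lambda_\ell^3<\infty$, so $G\in C^2[-1,1]$. The choice of $\kappa$ gives $G(1)=1$ and $G'(1)=0$, whence
\begin{equation*}
1-G(s)=\frac1V\sum_{\ell\ge2}v_\ell(\kappa\lambda_\ell-1)\big\{P_\ell(s)-1+P_\ell'(1)(1-s)\big\}.
\end{equation*}
Each brace is non-negative, since $P_\ell'\le P_\ell'(1)$ on $[-1,1]$. For $\ell=2$ it equals $\frac32(1-s)^2$. Therefore
\begin{equation}\label{eq:G}
G(s)\le1-c(1-s)^2\quad\text{on }[-1,1],\qquad G''(1)<0 .
\end{equation}

Let $\mathcal A=\{f\in C^3(\Sp):f(o)=1,\ \nabla f(o)=0\}$. Let $\mathcal G_0$ be the set of $f\in\mathcal A$ with at least one of the following properties:
\begin{itemize}
\item[(a)] $Wf(z)\ge1$ for some $z\in\Sp$;
\item[(b)] $\int f\,d\nu\ge1$ for some probability measure $\nu$ on $\Sp$ with $|\int x\,\nu(dx)|\le\theta$.
\end{itemize}
The set $\mathcal G_0$ is closed, because $z$ and $\nu$ range over compact sets.

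\begin{lemma}\label{lem:hole}
We have $\mathcal A\cap(\mathcal M\cup\mathcal S)\subset\mathcal G_0$. Every $f\in\mathcal G_0$ satisfies $\|f\|^2\ge1/V$, with equality only for $f=g_o$.
\end{lemma}

\begin{proof}
If $f\in\mathcal A\cap\mathcal M$, then (a) holds with $z=o$. Let $f\in\mathcal A\cap\mathcal S$, so that $\{f<1\}$ is disconnected. If the convex hull of $\{f\ge1\}$ in $\R^3$ meets the closed ball of radius $\theta$ about the origin, then (b) holds.

Otherwise there is a unit vector $e$ such that $w(x)=\langle e,x\rangle-\theta$ is positive on $\{f\ge1\}$. The cap $\{w\le0\}$ is connected, so it lies in one component of $\{f<1\}$. Let $U$ be another component. Then $w>0$ on $\overline U$, and $f=1$ on $\partial U$. We argue as in the classical proof of Barta's inequality. The ratio $(1-f)/w$ attains its maximum $a>0$ over $\overline U$ at some $z\in U$. The function $f+aw$ has a local minimum at $z$, with value $1$, so $\Delta f(z)\ge2a\langle e,z\rangle$. Thus
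\begin{equation*}
Wf(z)\ge1-aw(z)+2\kappa a\langle e,z\rangle=1+a\theta(1-\langle e,z\rangle)\ge1,
\end{equation*}
which is (a).

For the norm bound, recall that every continuous linear functional $\Lambda$ satisfies $\Lambda(f)^2\le\|f\|^2\Var\Lambda(Z)$ on $H$. When $\Var\Lambda(Z)>0$, equality holds only for multiples of $\Cov(Z(\cdot),\Lambda(Z))$. In case (b), by \eqref{eq:V},
\begin{equation*}
\Var\int Z\,d\nu\le v_0+\theta^2v_1+\sum_{\ell\ge2}v_\ell<V,
\end{equation*}
so $\|f\|^2>1/V$. In case (a) we get $\|f\|^2\ge1/V$, with equality only if $f=g_z$. Then $f(o)=1$ and \eqref{eq:G} force $z=o$.
\end{proof}

Now let $P$ satisfy \eqref{eq:P}, and suppose that $P>0$ on $[s_1,1)$ for some $s_1\in(-1,1)$. Put
\begin{equation*}
B=\{x:\langle o,x\rangle\le s_1\}\supset\{h<0\},\qquad
\mathcal S^+=\{f\in\mathcal S:f<f(o)\text{ on }\{h<0\}\}.
\end{equation*}
The next lemma builds, at nearly minimal cost, a small ring that is closed by adding $h$ and opened by subtracting it.

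\begin{lemma}\label{lem:ring}
For every $\varepsilon>0$ there are $\eta\in(0,\varepsilon)$ and $f_0\in\mathcal A$, with $\|f_0\|\le V^{-1/2}+\varepsilon$ and $D(f_0)>0$, such that
\begin{equation*}
f+\eta h\in\mathcal S^+\quad\text{and}\quad f-\eta h\notin\mathcal S
\end{equation*}
for all $f$ in a neighbourhood of $f_0$ in $\mathcal A$.
\end{lemma}

\begin{proof}
For $s_0<1$, let
\begin{equation*}
G_0(s)=1+G(s)-G(s_0)-G'(s_0)(s-s_0).
\end{equation*}
The difference $G_0-G$ is affine and tends to zero as $s_0\to1$. By \eqref{eq:G}, $G$ is strictly concave near $1$, and stays below $1-c$ elsewhere. So for $s_0$ close to $1$ we have $G_0\le1$, with equality only at $s_0$, and $G_0''(s_0)<0$.

Choose $z\in\Sp$ with $\langle z,o\rangle=s_0$, and a unit vector $e$ orthogonal to $o$ and $z$. Consider the small circle and the great circle
\begin{equation*}
K_1=\{x:\langle z,x\rangle=s_0\},\qquad K_2=\{x:\langle e,x\rangle=0\}.
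\end{equation*}
They cross orthogonally at $o$, and $K_1\cap B=\emptyset$ for $s_0$ close to $1$. Define
\begin{equation*}
f_0=G_0(\langle z,\cdot\rangle)+\varepsilon'\langle e,\cdot\rangle^2\in\mathcal A .
\end{equation*}
This function differs from $g_z$ by a small polynomial of degree at most two, which lies in $H$ by Condition A. Taking first $1-s_0$ and then $\varepsilon'>0$ small, we obtain the norm bound and $\max_Bf_0<1$. Choose $\eta\in(0,\varepsilon)$ so that also $\max_B(f_0\pm\eta h)<1$.

The three functions $f_0$ and $f_0\pm\eta h$ have the same Hessian at $o$. It is positive in the direction of $K_1$ and negative in the direction of $K_2$, so $o$ is a non-degenerate saddle. We have $f_0\ge1$ on $K_1$, $f_0\le1$ on $K_2$, and $h>0$ outside $B\cup\{o\}$. Hence
\begin{equation*}
f_0+\eta h>1\ \text{ on }K_1\setminus\{o\},\qquad f_0-\eta h<1\ \text{ on }K_2\setminus\{o\}.
\end{equation*}
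These inequalities, and those on $B$, persist when $f_0$ is replaced by a nearby $f\in\mathcal A$. Near $o$ this follows from the signs of the second derivatives along the circles, and elsewhere from compactness.

For $f+\eta h$, the circle $K_1$ separates the two lower sectors at $o$. For $f-\eta h$, the arc $K_2\setminus\{o\}$ joins them.
\end{proof}

We use the large deviation principle for Gaussian measures \cite[Section 4.9]{Bogachev}. If $X$ is a centered Gaussian element of a separable Banach space, then $X/u$ satisfies it as $u\to\infty$ with speed $u^2$. The rate function is half the squared Cameron--Martin norm, and has compact sublevel sets.

For $Z^u/u$ the rate function on $\mathcal A$ is $(\|f\|^2-1)/2$. For $Y^u/u$ it is the same on $\mathcal A\cap\{\xi=0\}$. All moments of $D(Z^u)$ grow polynomially in $u$. So H\"older's inequality gives, for closed $\mathcal G\subset\mathcal A$,
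\begin{equation}\label{eq:LD}
\limsup_{u\to\infty}\frac2{u^2}\log\int_{u\mathcal G}(1+|\xi|)\,d\mu_u\le-\mathcal E(\mathcal G),\qquad \mathcal E(\mathcal G):=\inf_{f\in\mathcal G}\|f\|^2 .
\end{equation}
The infimum is attained when it is finite. By \eqref{eq:bprime}, Lemma \ref{lem:hole} and the continuity of $b'$, it follows that
\begin{equation}\label{eq:tail}
b'(-u)=O(e^{-au^2/2})\quad\text{as }u\to+\infty,\qquad\text{for every }a<1/V .
\end{equation}

\begin{proposition}\label{prop:positive}
Assume $v_1>v^*$. If $P\in\mathcal P$ satisfies \eqref{eq:P} and is positive on some interval $[s_1,1)$, then $\int_{\mathcal S}\xi\,d\mu_u>0$ for all sufficiently large $u$.
\end{proposition}

\begin{proof}
Let $\mathcal G_1=\{f\in\mathcal G_0:\max_Bf\ge1\}$. This set is closed, and by \eqref{eq:G} it does not contain $g_o$. Lemma \ref{lem:hole} gives $\mathcal E(\mathcal G_1)>1/V$. The measure $\mu_u$ is carried by $u\mathcal A$, and $u\mathcal A\cap(\mathcal S\setminus\mathcal S^+)\subset u\mathcal G_1$. So by \eqref{eq:LD},
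\begin{equation}\label{eq:upper}
\limsup_{u\to\infty}\frac2{u^2}\log\int_{\mathcal S\setminus\mathcal S^+}|\xi|\,d\mu_u\le-\mathcal E(\mathcal G_1)<-\frac1V .
\end{equation}

Next, $\mathcal S^+$ is increasing in the direction $h$. Indeed, let $f\in\mathcal S^+$ and $y\ge0$. The function $f+yh$ has the same $2$-jet at $o$ as $f$, and it is below $f(o)$ on $\{h<0\}$. Also $\{f+yh<f(o)\}\subset\{f<f(o)\}$, as one sees by treating $\{h\ge0\}$ and $\{h<0\}$ separately. The saddle therefore remains splitting, and $f+yh\in\mathcal S^+$.

It follows that $\{y:Y^u+yh\in\mathcal S^+\}$ is an interval from some $y^*\in[-\infty,\infty]$ to $+\infty$. Since $\int_{y^*}^\infty y\,\phi(y)\,dy=\phi(y^*)$, the decomposition \eqref{eq:split} gives
\begin{equation}\label{eq:positive}
\int_{\mathcal S^+}\xi\,d\mu_u=\frac{2\phi(u)}{\sigma_1^2}\,\E\big[D(Y^u)\,\phi(y^*)\big].
\end{equation}

Take $f_0$ and $\eta$ from Lemma \ref{lem:ring}. Put $\xi_0=\xi(f_0)$ and $f_1=f_0-\xi_0h$, so that $\|f_0\|^2=\|f_1\|^2+\xi_0^2$. If $Y^u/u$ lies in a small enough neighbourhood $\mathcal U$ of $f_1$ in $\mathcal A$, the lemma gives $|y^*/u-\xi_0|\le\eta$ and $D(Y^u)\ge cu^2$. By the large deviation lower bound,
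\begin{equation*}
\phi(u)\,\mathbb P(Y^u/u\in\mathcal U)\ge\exp\{-u^2(\|f_1\|^2+o(1))/2\}.
\end{equation*}
Moreover
\begin{equation*}
\|f_1\|^2+(|\xi_0|+\eta)^2\le(\|f_0\|+\eta)^2\le(V^{-1/2}+2\varepsilon)^2 .
\end{equation*}
Inserting these bounds in \eqref{eq:positive}, and letting $\varepsilon\to0$ after $u\to\infty$, we obtain
\begin{equation*}
\liminf_{u\to\infty}\frac2{u^2}\log\int_{\mathcal S^+}\xi\,d\mu_u\ge-\frac1V .
\end{equation*}
Comparison with \eqref{eq:upper} completes the proof.
\end{proof}

\subsection{Linear independence of the chaos coefficients}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
A fixed $u$ is almost surely a regular value of $Z$, since $v_0>0$. Suppose that the level set consists of $k$ circles. Then $N(u;0)+n(Z,u)=k+1$, and $\{Z\ge u\}$ has Euler characteristic $2N(u;0)-k$. Writing $\chi(u)$ for the mean Euler characteristic, we get
\begin{equation}\label{eq:dual}
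b(u)-b(-u)=\chi(u)-1
\end{equation}
for every spectrum satisfying Condition A. The Gaussian kinematic formula \cite[Chapter 12]{AdlerTaylor} states that
\begin{equation*}
\chi(u)=2(1-\Phi(\bar u))+2\,\frac{\Gamma'(1)}{\Gamma(1)}\,\bar u\,\phi(\bar u),\qquad \bar u=u/\sqrt{\Gamma(1)}.
\end{equation*}
At a spectrum with $\Gamma(1)=1$, it yields
\begin{align}
\chi'(u)&=2\phi(u)\{\sigma_1^2(1-u^2)-1\},\notag\\
\partial_P\chi(u)&=u\phi(u)\big\{P(1)\big(1+\sigma_1^2(u^2-3)\big)+2P'(1)\big\}.\label{eq:dchi}
\end{align}

First let $v_1>v^*$, and suppose that $\alpha b'+\partial_Pb\equiv0$ for some $\alpha\in\R$ and $P\in\mathcal P$. Subtract this relation at $-u$ from the one at $u$, and use the derivatives of \eqref{eq:dual}. The result is
\begin{equation*}
2\alpha\,b'(-u)=\alpha\chi'(u)+\partial_P\chi(u).
\end{equation*}
The right side is $\phi(u)$ times a polynomial. The left side is $o(\phi(u))$ as $u\to+\infty$, by \eqref{eq:tail} and $V<1$. So the polynomial is zero. Its coefficients of $u^2$, $u^3$ and $u$ give in turn $\alpha=0$, $P(1)=0$ and $P'(1)=0$.

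If $P\ne0$, a suitable multiple of $P$ satisfies \eqref{eq:P} and is positive just to the left of $1$. Propositions \ref{prop:formula} and \ref{prop:positive} then contradict $\partial_Pb\equiv0$. This proves independence for $v_1>v^*$.

For the remaining values of $v_1$, take a finite subfamily $g_1,\dots,g_k$ of $\mathcal F$. Choose one value $v_1>v^*$, and thresholds at which $\det(g_j(u_i))\ne0$. With these thresholds fixed, the determinant is a non-zero analytic function of $v_1\in(0,\infty)$. The subfamily can be dependent only at its zeros, which are countable. There are countably many finite subfamilies, so the set $\mathcal V$ of values at which $\mathcal F$ is dependent is countable.
\end{proof}

\subsection{Band-limited fields: high and prescribed thresholds}

Theorem \ref{thm:rank} leaves open whether a special choice of thresholds could do better. For band-limited fields we can rule this out at high levels.

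\begin{theorem}\label{thm:high}
Let $\Nt$ be a finite set containing $0,1,2$.
\begin{itemize}
\item[(i)] Under Condition C there is $u_0$, depending only on the spectrum, such that any number of distinct thresholds, all in $[u_0,\infty)$ or all in $(-\infty,-u_0]$, are generic.
\item[(ii)] Any prescribed distinct thresholds, all positive or all negative, are generic for Lebesgue almost every spectrum in $(0,\infty)^{\Nt}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $H$ has finite dimension $K$, and $Z$ is a standard Gaussian vector in $H$. Let $N_1(f)$ be the number of components of $\{f>1\}$. By Hardt's triviality theorem \cite{Hardt}, $N_1$ is a semialgebraic function on $H$ with finitely many values. We treat positive thresholds; for negative ones use $\{f>-1\}$ instead.

Every $g$ in the span of $\mathcal F$ has the form $g(u)=\E[N(u;0)(q_0+q_1+q_2)(Z)]$, with $q_j$ a homogeneous polynomial of degree $j$. Substitute $Z=uf$, and multiply the $j$-th term by
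\begin{equation*}
1=\Big(\frac{u}{\sqrt{2\pi}}\Big)^{2-j}\int_{\R^{2-j}}e^{-u^2|y|^2/2}\,dy .
\end{equation*}
For $u>0$ this gives
\begin{gather*}
g(u)=u^{K+4}\int_0^\infty e^{-u^2s}A(s)\,ds,\\
A(s)=\sum_{j=0}^2(2\pi)^{-(K+2-j)/2}\int_{\{(f,y)\in H\times\R^{2-j}:\ \|f\|^2+|y|^2\le2s\}}N_1(f)\,q_j(f)\,df\,dy .
\end{gather*}
The function $A$ is continuous and has polynomial growth. It is a linear combination of volumes of bounded sets that depend semialgebraically on $s$. By \cite{CLR}, such volumes are polynomials in globally subanalytic functions of $s$ and their logarithms. By Puiseux's theorem, to the right of any $s_0$ we therefore have a finite sum
\begin{equation*}
A(s_0+\varepsilon)=\sum_j A_j(\varepsilon^{1/m})(\log\varepsilon)^j,
\end{equation*}
with $m$ a positive integer and $A_j$ meromorphic at $0$.

If $g\not\equiv0$, take for $s_0$ the least point of the support of $A$, so that this expansion is not zero. Watson's lemma gives a non-zero asymptotic expansion
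\begin{equation}\label{eq:expansion}
g(u)\sim e^{-s_0u^2}\sum_{i\ge0}u^{a-i/m}\,\pi_i(\log u),\qquad u\to\infty,
\end{equation}
with polynomials $\pi_i$. Differentiating under the integral shows that \eqref{eq:expansion} can be differentiated term by term. In particular, every non-zero $g$ has a leading monomial $e^{-s_0u^2}u^a(\log u)^j$.

Consider the span of $k$ members of $\mathcal F$, which has dimension $k$ by Condition C. Functions with distinct leading monomials are independent, so only finitely many leading monomials occur in this span. By elimination, it has a basis $g_1,\dots,g_k$ with distinct leading monomials. Their formal expansions are linearly independent over $\R$. They lie in the differential field of transseries, whose constants are $\R$ \cite{ADH}, so the Wronskian of the first $j$ of them is non-zero for each $j\le k$.

This formal Wronskian has the form \eqref{eq:expansion}, and it is the expansion of the Wronskian of $g_1,\dots,g_j$. Hence none of these $k$ Wronskians vanishes on some half-line $[u_0,\infty)$. By the Wronskian criterion for Chebyshev systems \cite[Chapter XI]{KS}, $\det(g_j(u_i))\ne0$ for all distinct $u_1,\dots,u_k\ge u_0$. As $\mathcal F$ has finitely many subfamilies, one $u_0$ serves for all.

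(ii) Take a spectrum with $v_1>v^*$ and multiply it by $\varepsilon^2$. Up to non-zero factors, this changes the minors in the same way as dividing the thresholds by $\varepsilon$. By (i), all minors are non-zero for small $\varepsilon$. They are analytic in the spectrum, so they are non-zero almost everywhere.
\end{proof}

\section{Examples and limitations}

\textbf{Power-law spectra.} Let $C_0>0$ and $C_\ell=\lambda_\ell^{-k}$ for $\ell\ge1$, where $k>4$. The field is $C^3$, because $\sum\ell^{7+\varepsilon}C_\ell<\infty$ for some $\varepsilon>0$; see \cite{LangSchwab}. Since $\sum_{\ell\ge2}(2\ell+1)\lambda_\ell^{-2}=\frac14$,
\begin{equation*}
8\pi v^*\le\sum_{\ell\ge2}(2\ell+1)\lambda_\ell^{2-k}\le\frac{2^{4-k}}4<6\cdot2^{-k}=8\pi v_1 ,
\end{equation*}
so Condition C holds. Let the coefficients be fractional Gaussian noises, with $d_0=0.05$ and $d_\ell=0.3$ for $\ell\ge1$. Any three excursion areas have a short memory combination, obtained by cancelling the first two chaoses as in \cite{CMV}. In contrast, for every $p$ and almost all thresholds, every non-trivial combination of $p$ component counts has autocovariances of exact order $\tau^{-0.8}$, the same as a single count.

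\medskip
\noindent\textbf{The simulation model of \cite{CMV}.} There $\Nt=\{0,\dots,10\}$ and all $d_\ell=0.3$, so $r(0.1)=12$. Three areas again suffice for short memory. Any thirteen counts also suffice, by Lemma \ref{lem:cov}. Under Condition C, twelve counts at generic thresholds do not. We have not verified Condition C for the exactly flat spectrum used in \cite{CMV}, but it can be achieved by an arbitrarily small change of $C_1$.

\medskip
\noindent\textbf{The value $1/4$ is sharp.} If $d<\frac14$, all terms of \eqref{eq:cov} except the first are summable in $\tau$. Any two counts then have a short memory combination.

\medskip
\noindent\textbf{Exceptional thresholds exist.} By \eqref{eq:dual} and \eqref{eq:dchi}, the second chaos of $N(u;t)-N(-u;t)$ stays in a two-dimensional space as $u$ varies. Four symmetric pairs of thresholds therefore always admit a non-trivial combination with no first or second chaos. So the restriction to generic thresholds cannot simply be dropped from Theorem \ref{thm:rank}.

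\medskip
\noindent\textbf{Open cases.} We do not know whether $\mathcal V$ is always empty, and the proof does not cover fields with $v_0v_1v_2=0$. For $\delta\le3d-1$ the higher chaoses matter, and we obtain only the upper bound on $\dim\mathcal C_\delta$.

\end{document}
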